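# Which Participation Laws Make FedSplit Converge, and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSplit, the Peaceman–Rachford method of federated learning, can oscillate forever on a convex problem. The usual remedies are to average its iterates or to assume strict convexity. We show that the random absence of users is a third remedy, and we determine exactly when it works. With at least three users, FedSplit converges almost surely on every convex problem if and only if no two users always participate together. This holds for arbitrary weights and arbitrary correlations within a round. For the server's model to converge, one unreliable user is typically enough. Under independent participation we prove a dimension-free $O(n^{-1/4})$ bound on the average residual over $n$ rounds. On piecewise linear-quadratic problems convergence is almost surely linear. None of these results needs smoothness or strong convexity, and they hold even when the mean squared error never decreases.

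## 1 Introduction

Federated learning (FL) trains a shared model on many devices, of which only some are available in a given round [1]. Operator splitting offers a common language for its algorithms. Pathak and Wainwright [2] derived FedSplit from Peaceman–Rachford splitting [3]. Malekmohammadi et al. [4] placed it in one scheme with FedAvg, FedProx and the Douglas–Rachford variant FedPi, which averages each FedSplit update with the previous iterate. In their comparison FedSplit is the fragile method: its guarantee requires strict convexity, while that of FedPi does not. They list its behaviour under user sampling as open, and in their experiments it becomes unstable at low participation.

We ask the opposite question: can absent users *make* FedSplit converge? An absent user keeps its old state, so the expected update is an averaged one. This alone proves nothing, because the variance caused by sampling exactly cancels the gain from averaging.

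Existing analyses avoid this borderline case. The randomized splitting theorems of Iutzeler et al. [5], Combettes and Pesquet [6] and Bastianello et al. [7] require averaging. So does FedDR [8], whose parameter range stops just short of FedSplit. Heusdens and Zhang [9] treat an unaveraged stochastic method on graphs, under uniform convexity. Linear rates for piecewise linear-quadratic problems are known for averaged randomized methods [10]. For linear iterations, Teke and Vaidyanathan [11] show that random updates can converge in mean square when synchronous ones do not. In our setting mean-square convergence is false.

We nevertheless characterize all participation laws under which FedSplit converges on every convex problem (Theorem 2). The criterion is combinatorial and depends only on which sets of users can appear. A weaker requirement on the users suffices for the server's model (Theorem 1). We then obtain a nonasymptotic rate whose constant is independent of the dimension, the losses and the step size (Theorem 3), and a linear rate under an error bound (Theorem 4).

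The underlying principle is classical: a nonnegative martingale cannot keep fluctuating in proportion to its size unless it tends to zero. It appears in Kakutani's theorem [12] and in the purification of quantum trajectories [13], and it is related to stabilization by noise [14]. Our task is to show that the error of FedSplit must fluctuate. For the characterization we compare all laws with the same support. For the rate we use the Fenchel–Young inequality between different rounds.

Section 2 fixes notation, §3 gives the characterization, §4 gives the rates, and §5 concludes. The proofs are in Appendix A.

## 2 Background

There are $m$ users with weights $\lambda_i>0$ summing to one, and the goal is to minimize
$$f(w)=\sum_{i=1}^m\lambda_if_i(w),\qquad w\in\mathbb R^d .$$
We call this a *convex problem* if each $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and convex, and $0\in\sum_i\lambda_i\partial f_i(w^*)$ for some $w^*$. For real-valued losses the last condition only says that a minimizer exists.

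We write $|\cdot|$ for the Euclidean norm. For a state $z=(z_1,\dots,z_m)$, put $\bar z=\sum_i\lambda_iz_i$ and $\|z\|^2=\sum_i\lambda_i|z_i|^2$. Fix any step size $\eta>0$ and let $R_i=2\operatorname{prox}_{\eta f_i}-\mathrm{id}$ be the reflector of $f_i$. The FedSplit map and its residual are
$$(Tz)_i=R_i(2\bar z-z_i),\qquad r(z)=Tz-z .$$
The map $T$ is nonexpansive, and $\bar z$ is the *server model*. The local model $w_i=\operatorname{prox}_{\eta f_i}(2\bar z-z_i)$ and the subgradient $\xi_i=(2\bar z-z_i-w_i)/\eta\in\partial f_i(w_i)$ satisfy
$$w_i-\bar z=r_i/2,\qquad \textstyle\sum_i\lambda_i\xi_i=-\bar r/(2\eta).$$
Thus $r$ measures both disagreement and suboptimality. The set $F$ of fixed points of $T$ is nonempty, and $\bar z$ minimizes $f$ for every $z\in F$.

Let $S_0,S_1,\dots\subseteq[m]$ be independent with a common law $\pi$. We call the sets in its support $\mathcal S$ *cohorts*, and we assume throughout that $p_i=\Pr(i\in S_0)>0$ for all $i$. Let $D_S$ keep the blocks in $S$ and set the others to zero. From a deterministic $z_0$, *sampled FedSplit* is
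$$z_{t+1}=A_{S_t}z_t,\qquad A_Sz=z+D_S\,r(z).\tag{1}$$
The server needs to store only $\bar z_t$, which it updates from the increments of the present users, as in [8]. It does not need to know $\pi$.

The standard tool for such iterations is the norm $\|z\|_\pi^2=\sum_i\lambda_i|z_i|^2/p_i$ [5, 6]. Taking expectations block by block gives
$$\mathbb E\|A_Sz-A_Sy\|_\pi^2=\|z-y\|_\pi^2-\big(\|z-y\|^2-\|Tz-Ty\|^2\big)\le\|z-y\|_\pi^2 .\tag{2}$$
If the update is averaged with a factor $\gamma\in(0,1)$ and $y\in F$, the right side gains a term $-\gamma(1-\gamma)\|r(z)\|^2$. That term drives the proof in [6], and it is missing for FedSplit.

**Remark.** The sampling experiment in [4, Algorithm 1] differs from (1): its server averages over the present users only. The difference matters. Take equal weights, uniform cohorts of size $pm$, and $f_i(w)=w^2/2$, so that $R_i=\rho:=(1-\eta)/(1+\eta)$. Under that server rule, the expectations of the server's model and of $\bar z$ evolve by the matrix
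$$\begin{pmatrix}2\rho&-\rho\\2p\rho&1-p-p\rho\end{pmatrix}.$$
Its determinant $2\rho(1-p)$ exceeds one when $p<1/2$ and $\eta$ is small. By (2), iteration (1) has no such instability.

## 3 Sampling as a substitute for averaging

We begin with an example that shows what can and cannot be expected.

**Example 1.** Let $d=1$, let $f_1$ be the indicator of $\{0\}$, and let the other losses vanish. Then $T$ is orthogonal and $F=\{0\}$. Start from $z_0=(1,\dots,1)$. Under full participation $\bar z_t=\cos(t\omega)$, where $\cos\omega=1-2\lambda_1$, so the server model never converges. Under any law, (2) gives $\mathbb E\|z_t\|_\pi^2=\|z_0\|_\pi^2$ for all $t$. Since $T-\mathrm{id}$ is invertible, $\mathbb E\|r(z_t)\|^2$ also stays bounded away from zero.

### 3.1 The server model

Write $\lambda(S)=\sum_{i\in S}\lambda_i$.

**Theorem 1.** *Suppose some cohort has $\lambda(S)\notin\{0,\frac12,1\}$. Then, for every convex problem, step size and starting point, $\bar z_t$ converges almost surely to a minimizer of $f$.*

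For instance, among $m\ge3$ equally weighted users, it suffices that one user misses a round with some probability in $(0,1)$ while all the others are always present.

### 3.2 The whole state

Call two users *twins* if they belong to exactly the same cohorts.

**Theorem 2.** *The following are equivalent.*

1. *For every convex problem, step size and starting point, $z_t$ converges almost surely to a point of $F$.*
2. *No two distinct users are twins, and $\lambda$ is neither $(1)$ nor $(\frac12,\frac12)$.*

In that case all local models converge to the same minimizer. Condition 2 holds for $m\ge3$ under independent participation with $0<p_i<1$, and under uniform cohorts of any size $1\le k<m$. It can also be met with only $\lceil\log_2(m+1)\rceil$ cohorts, by reading the users' indices in binary.

The proof studies the smallest compact sets in which the iteration can be trapped. Such a set depends on $\pi$ only through $\mathcal S$, so (2) applies to it for every law with that support. This forces the dynamics on the set to be linear and its span to be a product over the users. A determinant then rules out oscillation, except when all proper nonempty cohorts have weight $\frac12$. That case needs a separate argument.

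## 4 Rates of convergence

**General convex problems.** Example 1 excludes any rate for the second moment of the residual. The first moment does have one.

**Theorem 3.** *Suppose that $m\ge2$, that no $\lambda_i$ equals $\frac12$, and that every singleton is a cohort. There is a constant $C$, depending only on $\lambda$ and $\pi$, such that for every convex problem, step size and starting point,*
$$\sum_{t=0}^\infty\big(\mathbb E\|r(z_t)\|\big)^4\le C^4\operatorname{dist}(z_0,F)^4 .$$
*In particular, $\frac1n\sum_{t<n}\mathbb E\|r(z_t)\|\le C\operatorname{dist}(z_0,F)\,n^{-1/4}$.*

This covers independent participation with $0<p_i<1$, and the sampling of one user per round. The theorem concerns the dependence on $n$ and $d$. Our constant grows very quickly with $m$, since the proof waits for a user to appear alone many times in a row.

**Linear convergence.** We say that the *error bound* holds if there are $\kappa,\epsilon_0>0$ such that
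$$\operatorname{dist}(z,F)\le\kappa\|r(z)\|\quad\text{whenever }\|r(z)\|\le\epsilon_0 .$$
It holds when all $f_i$ are piecewise linear-quadratic. Indeed, $r$ is then piecewise affine [15, Proposition 12.30], and the inverse of such a map is locally upper Lipschitz [16]. Examples include least squares of any rank, the lasso, hinge losses and linear programs.

**Theorem 4.** *Suppose that condition 2 of Theorem 2 and the error bound hold. Then there is a deterministic $\rho<1$ such that $\|z_t-z_\infty\|=O(\rho^t)$ almost surely, where $z_\infty=\lim_tz_t$.*

A reflector is a strict contraction only if its function is strongly convex, and linear convergence of FedSplit was therefore not expected otherwise [4, §3.3]. Sampling removes this restriction. In Example 1 with $m\ge3$ and no twins, almost every trajectory converges geometrically while $\mathbb E\|z_t\|_\pi^2$ stays constant.

*Table 1. Guarantees over all convex problems, for $m\ge3$ equally weighted users. The question mark denotes an open case.*

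| Participation | $\bar z_t$ converges | $z_t$ converges | $z_t$ linear under error bound | $n^{-1/4}$ rate |
|---|---|---|---|---|
| Full | no | no | no | no |
| One unreliable user | yes | no | no | no |
| Uniform, size $2\le k<m$ | yes | yes | yes | ? |
| Independent, or one user per round | yes | yes | yes | yes |

## 5 Conclusions

Random participation can take the place of averaging in FedSplit. With three or more users, the only obstruction is a pair of users who always appear together. The resulting convergence is invisible to mean-square analysis. We do not know whether the exponent $1/4$ is optimal (averaging gives $1/2$), or whether the constant in Theorem 3 can be made polynomial in $m$. Inexact proximal steps also remain to be studied.

## Appendix A. Proofs

We first centre the problem. Fix $z^*\in F$, with model $w^*$ and subgradients $\xi_i^*$. For a state $z$, put $e=z-z^*$ and
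$$a_i=2\bar e-e_i,\quad e_i'=(Tz-z^*)_i,\quad x_i=\tfrac12(a_i+e_i'),\quad g_i=\tfrac12(a_i-e_i').$$
Then $x_i=w_i-w^*$ and $g_i=\eta(\xi_i-\xi_i^*)$. Hence $g_i\in\partial\phi_i(x_i)$, where
$$\phi_i(x)=\eta\big[f_i(w^*+x)-f_i(w^*)-x^\top\xi_i^*\big].$$
Both $\phi_i$ and its conjugate $\phi_i^*$ are nonnegative. The Fenchel–Young equality and inequality give
$$c_i(z):=|a_i|^2-|e_i'|^2=4x_i^\top g_i=4\phi_i(x_i)+4\phi_i^*(g_i),\tag{3}$$
$$4\,x_i(z)^\top g_i(y)\le c_i(z)+c_i(y)\qquad\text{for all states }z,y.\tag{4}$$
With $c=\sum_i\lambda_ic_i$, identity (2) reads
$$\mathbb E\|A_Sz-z^*\|_\pi^2=\|z-z^*\|_\pi^2-c(z).\tag{5}$$

### A.1 Minimal sets

A set is *invariant* if every $A_S$, $S\in\mathcal S$, maps it into itself. A *minimal set* is a nonempty compact invariant set with no proper subset of the same kind. By Zorn's lemma, every nonempty compact invariant set contains one.

**Lemma 1.** *Let $\ell$ be a linear map that is constant on each minimal set, with all these constants in a closed set $Y$. Then $\ell(z_t)$ converges almost surely to a point of $Y$.*

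*Proof.* By (5) and supermartingale convergence, $(z_t)$ is almost surely bounded. By the conditional Borel–Cantelli lemma, almost surely every rational ball that is visited infinitely often is visited infinitely often with $S_t=S$, for each $S\in\mathcal S$. The maps $A_S$ are continuous, so the set of limit points is invariant and contains a minimal set.

Fix $\epsilon>0$. The first time $\tau$ at which $\|z_\tau-y\|_\pi<\epsilon^2$ for some $y$ in a minimal set is thus almost surely finite. Choose such a $y$ for each of the countably many values of $z_\tau$, and run a second copy of (1) from $y$ with the same cohorts. By (2) and the maximal inequality for nonnegative supermartingales, the copies stay within $\epsilon$ forever with probability at least $1-\epsilon^2$. Along the second copy, $\ell$ equals one point of $Y$. Letting $\epsilon\to0$ proves the claim. ∎

**Lemma 2.** *Let $\Omega$ be a minimal set and $z^*\in F$. Then $c=0$ on $\Omega$, and $\|D_B(z-z^*)\|$ is constant on $\Omega$ for every equivalence class $B$ of twins.*

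*Proof.* Let $\pi'$ be any law with support $\mathcal S$. By (5), the minimizers of $\|z-z^*\|_{\pi'}$ over $\Omega$ form a compact invariant set on which $c=0$. This set must be $\Omega$.

For $z,y\in\Omega$, put $\beta_B=\|D_B(z-z^*)\|^2-\|D_B(y-z^*)\|^2$. We have shown that
$$\sum_B\frac{\beta_B}{p_B(\pi')}=0,\qquad\text{where } p_B(\pi')=\sum_{S\supseteq B}\pi'(S).$$
By homogeneity this holds for all positive $\pi'\in\mathbb R^{\mathcal S}$. The linear forms $p_B$ have distinct nonzero $0/1$ coefficient vectors, so no two are proportional. Clear denominators and evaluate the resulting polynomial identity at a point where only $p_B$ vanishes. This gives $\beta_B=0$. ∎

A *linear problem* is one in which $f_i$ is the indicator of $N_i^\perp$ for a subspace $N_i$. Then $R_i=\mathrm{id}-2P_i$, where $P_i$ projects orthogonally onto $N_i$, and $T$ is orthogonal.

**Lemma 3.** *For each minimal set $\Omega$ there is $z^\circ\in\operatorname{conv}\Omega$ such that $\bar z^\circ$ minimizes $f$ and $\Omega-z^\circ$ is a minimal set of a linear problem.*

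*Proof.* By the Krylov–Bogolyubov theorem, (1) has a stationary distribution $\mu$ on $\Omega$. Its support is invariant, so it equals $\Omega$. Let $z^\circ$ be the mean of $\mu$. Stationarity gives $\int r\,d\mu=0$. Since $x_i=\bar e+r_i/2$ and $g_i=\bar e-e_i-r_i/2$,
$$\int x_i\,d\mu=\bar z^\circ-w^*\quad\text{for all } i,\qquad \sum_i\lambda_i\int g_i\,d\mu=0 .$$
Therefore
$$\iint\sum_i\lambda_i\,x_i(z)^\top g_i(y)\,d\mu(z)\,d\mu(y)=0 .$$
Each term is continuous, and is nonpositive by (4) and Lemma 2. So each term vanishes on $\Omega\times\Omega$.

Let $N_i$ be the span of $g_i(\Omega)$, and let $T_0$ be the map of the corresponding linear problem. On $\Omega$ we have $e_i'=x_i-g_i=(\mathrm{id}-2P_i)a_i$, that is, $Tz-z^*=T_0(z-z^*)$. Integrating shows that $T_0$ fixes $z^\circ-z^*$. Hence $Tz-z^\circ=T_0(z-z^\circ)$ on $\Omega$, as required.

Finally, (3) gives $\phi_i(x_i)=0$ on $\Omega$, so $\phi_i(\bar z^\circ-w^*)=0$ by convexity. Summing with weights $\lambda_i$ yields $f(\bar z^\circ)=f(w^*)$. ∎

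**Lemma 4.** *Let $\Omega$ be a minimal set of a linear problem with $0\in\operatorname{conv}\Omega$, and let $V=\operatorname{span}\Omega$.*

1. *$T$ has no nonzero fixed vector in $V$.*
2. *$TV=V$, and $D_BV\subseteq V$ for every class $B$ of twins.*
3. *On $V$, every eigenvalue of a product of maps $A_S$, $S\in\mathcal S$, has modulus $0$ or $1$.*

*Proof.* (1) Let $Tv=v$. Lemma 2 with centres $0$ and $v$ shows that $\langle e,v\rangle$ is constant for $e\in\Omega$. The constant is zero because $0\in\operatorname{conv}\Omega$. Thus $v\perp V$.

(2) Let $W=(T-\mathrm{id})V$, which has the same dimension as $V$. From $A_SV\subseteq V$ we get $D_SW\subseteq V$. The diagonal map $G=\sum_{S\in\mathcal S}D_S$ is invertible, so $GW=V$. Hence $W$ is invariant under $G^{-1}D_S$. This diagonal map is nonzero exactly on the blocks in $S$, so $D_S$ is a polynomial in it. Therefore $W$ is invariant under every $D_S$ and under $G$, which gives $W=V$ and $TV=V$. Each $D_B$ is a product of maps $D_S$ and $\mathrm{id}-D_S$.

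(3) Let $A$ be such a product and $n=\dim V$. The space $V'=A^nV$ carries all nonzero eigenvalues, $A$ is invertible on it, and it is spanned by $A^n\Omega\subseteq\Omega$. For $e\in A^n\Omega$, consider the sequence $\|A^{k+1}e\|^2-\|A^ke\|^2$, $k\in\mathbb Z$. It vanishes for $k\ge0$ by Lemma 2. It obeys the linear recurrence given by the characteristic polynomial of the invertible map $A\otimes A$ on $V'\otimes V'$, so it vanishes for all $k$. The positive and negative powers of $A$ are thus bounded on $V'$. ∎

### A.2 Proof of Theorem 1

By Lemmas 1 and 3, it suffices to show that $\bar v=0$ for all $v\in V$ in the setting of Lemma 4. Let $S$ be the given cohort. Then $V=D_SV\oplus D_{S^c}V$, and on $D_SV$ we have $A_S=D_ST$.

For $v\in D_SV$ and $j\notin S$ we have $(Tv)_j=2R_j\bar v$. Using $|\bar v|^2\le\lambda(S)\|v\|^2$, we get
$$\|A_Sv\|^2=\|v\|^2-4(1-\lambda(S))|\bar v|^2\ge(1-2\lambda(S))^2\|v\|^2 .$$
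So $A_S$ is injective and nonexpansive on $D_SV$. By Lemma 4(3) its determinant there has modulus one, and it is therefore an isometry. It follows that $\bar v=0$ on $D_SV$, and that $T$ preserves $D_SV$.

Being orthogonal, $T$ also preserves $D_{S^c}V$. For $v$ in that space and $i\in S$, we obtain $0=(Tv)_i=2R_i\bar v$. ∎

### A.3 Proof of Theorem 2

**Necessity.** Suppose $i\ne j$ are twins. Take $d=1$, $f_i=f_j=0$, and $f_k(w)=w^2$ for the other users. Start with $z_i=1/\lambda_i$, $z_j=-1/\lambda_j$ and all other entries zero. The state changes sign whenever the twins participate and is otherwise unchanged. If $\lambda$ is $(1)$ or $(\frac12,\frac12)$, the iterates of Example 1 stay in $\{\pm1\}^m$, whereas $F=\{0\}$.

**Sufficiency.** A minimal set consisting of one point lies in $F$. By Lemmas 1 and 3, it is thus enough to show that $V=0$ in Lemma 4. There are no twins, so $V=V_1\times\dots\times V_m$. If Theorem 1 applies, its proof gives $\bar v=0$ on $V$, and hence $V=0$.

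Otherwise every cohort other than $\emptyset$ and $[m]$ has weight $\frac12$. Call these cohorts *halves*. Condition 2 now forces $m\ge3$. The sets $\emptyset,S,S^c,[m]$ cannot distinguish three users. So halves exist, and for each half $S$ there is a half $S'$ with $0<\lambda(S\cap S')<\frac12$. In particular no user has weight $\frac12$, and every half has at least two members.

Suppose $E=\sum_iV_i\ne0$. Since $\lambda_i\ne\frac12$, the vector $2\bar e-e_i$ ranges over all of $E$ as $e$ ranges over $V$. Thus $R_iE\subseteq V_i\subseteq E$, so $V=E^m$ and $R_iE=E$. From now on we restrict to $E$, replacing $N_i$ by $N_i\cap E$. We use the following notation:

- $J=\{i:N_i\ne0\}$ and $N_S=\sum_{i\in S}N_i$;
- $e_B=\sum_{i\in B}\lambda_ie_i/\lambda(B)$ is the mean of $e$ over $B$;
- $v\mathbf 1_B$ is the state equal to $v$ on $B$ and to zero elsewhere.

*Step 1: the $R_i$ have no common eigenvector.* If $v$ is one, the map $e\mapsto(v^\top e_i)_i$ sends $\Omega$ onto a minimal set $\Omega'$ of a scalar linear problem, and $\Omega'$ spans $\mathbb R^m$. By Lemma 2, $|2\bar e-e_i|=|e_i|$ on $\Omega'$, that is, $\bar e(\bar e-e_i)=0$. So each point of $\Omega'$ has mean zero or has equal entries. Since $\Omega'$ spans, it contains a nonzero point with equal entries.

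Exactly one of the scalar reflectors equals $-1$. With none, $T$ would fix $v\mathbf 1_{[m]}$. With two, say $i$ and $j$, it would fix $v\mathbf 1_i/\lambda_i-v\mathbf 1_j/\lambda_j$. Let $i$ be the user with reflector $-1$, and apply a cohort containing $i$ to the point with equal entries. Only entry $i$ changes sign. The result must have mean zero, so $\lambda_i=\frac12$, a contradiction.

*Step 2: the subspaces $N_i$.* By Step 1, $\sum_iN_i=E$. If $n_i\in N_i$ and $\sum_i\lambda_in_i=0$, then $T$ fixes $(n_i)_i$, so all $n_i$ vanish. Hence $E=\bigoplus_iN_i$, and Step 1 also gives $|J|\ge2$.

Let $S$ be a half, and let $v$ be an eigenvector of the symmetric map $\sum_{i\in S}2\lambda_iR_i$, with eigenvalue $\rho\in[-1,1]$. The value $-1$ would put $v$ in every $N_i$, $i\in S$, which is impossible. Put $y=\sum_{i\in S}(R_iv)\mathbf 1_i$. Then
$$A_S(v\mathbf 1_S)=0,\qquad A_Sy=\rho y-v\mathbf 1_S .$$
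If $|\rho|<1$, the last vector is nonzero and is an eigenvector of $A_S$ with eigenvalue $\rho$. So $\rho\in\{0,1\}$ by Lemma 4(3).

It follows that $\sum_{i\in S}4\lambda_iP_i$ is the orthogonal projection onto $N_S$. Apply it to a vector of $N_j$, $j\in S$, and use that the sum is direct. We find that *the members of $J\cap S$ have weight $\frac14$ and mutually orthogonal subspaces*.

At most one user lies in no half, since two such users would be twins. So we may fix a half $S$ containing some $j\in J$, and a half $S'$ with $\theta:=4\lambda(S\cap S')\in(0,2)$.

*Step 3: $\theta=1$ is impossible.* In this case the sets $B_1=S\cap S'$, $B_2=S\setminus S'$ and $B_3=S'\setminus S$ have weight $\frac14$. Each is a single member of $J$ or is disjoint from $J$, so the users in $B_l$ share one reflector $U_l$. Let $P\ne0$ be the orthogonal projection onto $N_S$. Then $U_1+U_2=2(\mathrm{id}-P)$, and $U_1,U_2$ are the identity on $\ker P$.

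Let $\delta_l$ be the mean of $r(e)$ over $B_l$. Updating the cohort $B_l\cup B_{l'}$ changes $2\bar e$ by $h=(\delta_l+\delta_{l'})/2$. It replaces $\delta_k$ by $U_k(h-\delta_k)$ for $k\in\{l,l'\}$, and by $\delta_k+U_kh$ for the third index.

Start from any $e\in\Omega$. One application of $A_S$ brings $(\delta_1,\delta_2)$ to the form $(U_1w,-U_2w)$. A second gives $\delta=(\varphi,-\varphi,u)$, where $\varphi=-(\mathrm{id}-P)w$ and $u$ depends linearly on $e$. Put $v=(u-\varphi)/2$. Applying $A_{S'}$, then $A_S$, then $A_S$ again yields successively
$$(U_1v,\;U_2v,\;-U_3v),\qquad(-Pv,\;-Pv,\;-U_3Pv),\qquad(0,\;0,\;-2U_3Pv).$$

At every point of $\Omega$ we have $|e_{B_3}+\delta_3|=|e_{B_3}|$. Indeed, $T$ preserves each $|e_i|$ by Lemma 2, and it maps the deviations $e_i-e_{B_3}$, $i\in B_3$, by the isometry $-U_3$. The last two states above have the same mean $y$ over $B_3$. So the collinear points $y$, $y-U_3Pv$ and $y-2U_3Pv$ have equal norms. This forces $Pv=0$, and hence $Pu=0$.

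By linearity, $Pu=0$ for every $e\in V$. But $T-\mathrm{id}$ is invertible on $V$, so some $e$ has $r(e)=n\mathbf 1_{B_3}$ with $0\ne n\in N_S$. For this $e$ we have $A_Se=e$ and $Pu=n$, a contradiction.

*Step 4: $\theta\ne1$ is impossible.* Now each of $S,S'$ contains at most one member of $J$, since two would fill the half and force $\theta=1$.

We compute $Q=\mathrm{id}-A_S^2$. Write $b=e_{S^c}$. On the component in $N_j^\perp$, the map $A_S$ sends $e_i$ to $e_S+b-e_i$ for $i\in S$. On the component in $N_j$, it negates the deviations from $e_{S\setminus j}$ within $S\setminus j$, and two applications give
$$(e_j,\;e_{S\setminus j})\mapsto(s-b,\;s+b)\mapsto(-2b,\;0),\qquad s=\tfrac12(e_j-e_{S\setminus j}).$$
Therefore $Qe=u\mathbf 1_S+n\mathbf 1_j$, where
$$u=(\mathrm{id}-P_j)(e_S-b)+P_je_{S\setminus j},\qquad n=P_j(e_j-e_{S\setminus j}+2b).\tag{6}$$
So $Q$ is idempotent, and its range is parametrized by $(u,n)\in E\times N_j$. The same holds for $Q'=\mathrm{id}-A_{S'}^2$, with the projection replaced by zero if $S'\cap J=\emptyset$.

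The product $QQ'$ has no eigenvalue $\rho$ with $0<|\rho|<1$. For if $QQ'x=\rho x$ with $x\neq0$, then $y=Q'x-\rho x$ is nonzero and $(\mathrm{id}-Q)(\mathrm{id}-Q')y=\rho y$, contrary to Lemma 4(3).

If some $u\ne0$ is orthogonal to $N_S+N_{S'}$, then (6) gives $QQ'(u\mathbf 1_S)=(\theta-1)^2u\mathbf 1_S$, which we have just excluded. Hence $J=\{j,k\}$ with $j\in S\setminus S'$ and $k\in S'\setminus S$, and so $\theta<1$. By Step 1, $N_j\cap N_k^\perp=N_k\cap N_j^\perp=0$. Thus $P_k:N_j\to N_k$ is a nonexpansive bijection.

By (6), $Q'$ maps $u\mathbf 1_S+n\mathbf 1_j$ to $u'\mathbf 1_{S'}+n'\mathbf 1_k$, where
$$P_ku'=\theta P_ku,\qquad n'=P_kn+2(1-\theta)P_ku,$$
$$(\mathrm{id}-P_k)u'=(\mathrm{id}-P_k)\big((\theta-1)u-\tfrac n2\big).$$
This map is block triangular. In orthonormal coordinates on $E\times N_j$ and $E\times N_k$, its determinant has modulus in $(0,1)$. The same is true of $Q$ in the reverse direction. So $QQ'$ has an eigenvalue with modulus in $(0,1)$, a contradiction. We conclude that $V=0$. ∎

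### A.4 Proof of Theorem 3

The next lemma shows that a user who keeps updating alone cannot move without either dissipating energy or changing its distance to $z_i^*$.

**Lemma 5.** *Let $\sigma=|1-2\lambda_i|\in(0,1)$, and let $K$ be the least integer with $\sigma^{K-1}\le\frac14$. For a state $z$, put $z^k=A_{\{i\}}^kz$, $e^k=z_i^k-z_i^*$, and*
$$\varepsilon=\sum_{k=0}^K\Big(c_i(z^k)+\big||e^{k+1}|^2-|e^k|^2\big|\Big).$$
*Then $|r_i(z)|^2\le C_\sigma\varepsilon$, where $C_\sigma$ depends only on $\sigma$.*

*Proof.* All implied constants depend only on $\sigma$. Let $\tau$ be the sign of $1-2\lambda_i$, and let $s=\sum_{j\ne i}\lambda_j(z_j-z_j^*)$. Denote by $a^k,x^k,g^k$ the vectors $a_i,x_i,g_i$ at $z^k$. Then $a^k=2s-\tau\sigma e^k$. Expanding $|a^k|^2=|e^{k+1}|^2+c_i(z^k)$ and subtracting two instances gives
$$s^\top(e^k-e^l)=O(\varepsilon),\qquad 0\le k,l\le K.\tag{7}$$

By (3) and (4), both $4(x^k-x^0)^\top g^0$ and $4(g^k-g^0)^\top x^0$ are at most $\varepsilon$. Use the first if $\tau=1$ and the second if $\tau=-1$. With $b=e^1+\sigma e^0$, either choice reads
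$$\big[(e^{k+1}-e^1)-\sigma(e^k-e^0)\big]^\top(2\tau s-b)\le\varepsilon .\tag{8}$$

Define $h_k=|e^k-e^1|^2+\sigma|e^k-e^0|^2$. Then $h_0=|r_i(z)|^2$, $h_1=\sigma h_0$, and
$$h_k-h_l=-2b^\top(e^k-e^l)+O(\varepsilon).$$
So (7) and (8) give $h_{k+1}\le\sigma h_k+O(\varepsilon)$ for $k<K$. Hence $h_K\le\frac\sigma4h_0+O(\varepsilon)$. On the other hand, the triangle inequality gives $h_K\ge\frac\sigma2h_0$. ∎

We now prove the theorem. The symbol $\lesssim$ hides constants depending only on $\lambda$ and $\pi$. Let $z^*$ be the point of $F$ nearest to $z_0$, and put
$$\nu(z)=\|z-z^*\|_\pi,\qquad\Delta(z)=\nu(z)-\mathbb E\,\nu(A_Sz)\ge0 .$$
Nonexpansiveness of $T$ gives $\nu(A_Sz)\le L\nu(z)$ with $L^2=1+1/\min_ip_i$. By (5), we have $c\le\nu^2$ and
$$2\nu(z)\Delta(z)=c(z)+\mathbb E\big(\nu(A_Sz)-\nu(z)\big)^2 .$$
Consequently, for every cohort $S$,
$$c(z)^2+\big(\nu(A_Sz)^2-\nu(z)^2\big)^2\lesssim\nu(z)^3\Delta(z).$$

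Apply this with $S=\{i\}$ at each point $z^k$ of Lemma 5. Since $\nu(z^k)\le L^k\nu(z)$, we obtain
$$|r_i(z)|^4\lesssim\nu(z)^3\sum_{k=0}^K\Delta(z^k).$$
From $z$, the iteration is at $z^k$ after $k$ rounds with probability at least $\pi(\{i\})^k$. Taking the largest $K$ over all users, we conclude that
$$\|r(z_t)\|^4\lesssim\nu(z_t)^3\,\Gamma_t,\qquad\Gamma_t=\sum_{k=0}^K\mathbb E[\Delta(z_{t+k})\mid z_t].$$
Hölder's inequality and $\mathbb E\nu(z_t)\le\nu(z_0)$ give $(\mathbb E\|r(z_t)\|)^4\lesssim\nu(z_0)^3\,\mathbb E\Gamma_t$. By telescoping, $\sum_t\mathbb E\Gamma_t\le(K+1)\nu(z_0)$. Since $\nu(z_0)\lesssim\operatorname{dist}(z_0,F)$, the first claim follows. The second follows from Jensen's inequality. ∎

### A.5 Proof of Theorem 4

We first make Theorem 2 uniform. Fix $d,\lambda,\pi$ and $\epsilon>0$. We claim that there is an integer $n\ge1$ with the following property. For every convex problem on $\mathbb R^d$, every $z^*\in F$ and every $z$, some sequence of at most $n$ cohorts takes $z$ to a point $y$ with
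$$\|r(y)\|\le\epsilon\|z-z^*\|_\pi .$$

We may assume $\nu=\|z-z^*\|_\pi>0$. Replacing $\eta f_i$ by $\phi_i(\nu\,\cdot)/\nu^2$ reduces the claim to $z^*=0$, $\|z\|_\pi=1$, and proximal maps that fix $0$. Proximal maps are exactly the 1-Lipschitz gradients of convex functions [17]. By the Arzelà–Ascoli theorem, those fixing $0$ form a compact set under locally uniform convergence. For each finite sequence of cohorts, the condition $\|r(y)\|<\epsilon$ is open in the proximal maps and $z$. By Theorem 2 these open sets cover all cases. A finite subcover proves the claim.

Let $\psi(z)$ be the distance from $z$ to $F$ in $\|\cdot\|_\pi$. By (2), both $\psi(z_t)^2$ and $\psi(z_t)$ are supermartingales. Take
$$\epsilon=\min\Big\{\epsilon_0,\ \frac{\min_i\sqrt{p_i}}{2\kappa}\Big\},\qquad q=\min_{S\in\mathcal S}\pi(S)^n .$$
Suppose $0<\psi(z_0)\le1$. By the claim and the error bound, there is $k\le n$ such that $X=\psi(z_k)/\psi(z_0)$ is at most $\frac12$ with probability at least $q$. Hence
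$$2\,\mathbb EX=1+\mathbb EX^2-\mathbb E(X-1)^2\le2-q/4 ,$$
and therefore $\mathbb E\psi(z_n)\le(1-q/8)\psi(z_0)$.

For an arbitrary starting point, let $G_s$ be the event that $\psi(z_t)\le1$ for all $t\ge s$. By Theorem 2, these events cover almost every trajectory. Iterating the last inequality, and discarding a trajectory once $\psi$ exceeds one, gives
$$\mathbb E\big[\psi(z_{s+jn})\mathbf 1_{G_s}\big]\le(1-q/8)^j .$$
By Markov's inequality and the Borel–Cantelli lemma, $\psi(z_{s+jn})=O((1-q/16)^j)$ almost surely on $G_s$. Finally, $\psi(z_{t+1})\le L\psi(z_t)$ and $\|z_{t+1}-z_t\|\le\|r(z_t)\|\le2\psi(z_t)$. Summing the increments proves the theorem with $\rho=(1-q/16)^{1/n}$. ∎
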